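\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ab}{{\bar\alpha}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A Short Proof of Exponential Selection and Feedback Stabilization\\
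for Identifiable Quantum Trajectories without Transient Part}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite-dimensional, discrete-time quantum trajectories with perfect
detection, no transient part and identifiable minimal invariant states. Amini,
Bompais and Pellegrini proved that such a trajectory selects a minimal invariant
subspace exponentially fast in mean. Under a controllability assumption, they also
proved that a feedback minimizing a Lyapunov function, which contains a small
parameter, stabilizes a prescribed subspace exponentially fast. We give a short,
self-contained proof of both theorems, for the same feedback. Its main step is a
drift inequality valid on the whole state space, which follows from an affine
relation between the laws of the measurement outcomes. The proof needs no
Perron--Frobenius theory and gives explicit rates in terms of a total variation
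distance and an eigenvalue of a Gramian.
\end{abstract}

\section{Introduction}

An open quantum system is usually observed through probes, which interact with it
and are then measured. Conditioned on the outcomes, its state follows a Markov chain
called a quantum trajectory \cite{WM}. Since this state can be computed from the
record, it can be used to choose a control, for instance in order to prepare and
protect photon number states in a cavity \cite{Sayrin}.

The best understood case is that of quantum non-demolition (QND) measurements. There,
distinguishable pointer states are selected at random by the measurement \cite{BBB},
and a Lyapunov feedback can impose the result of the selection \cite{MDR,ASD}. In
continuous time, exponential stabilization was obtained in \cite{LAM,CSR} with
Lyapunov functions built from square roots of populations.

Beyond the QND case, pointer states are replaced by the minimal invariant subspaces
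of the quantum channel \cite{BN,CP}. Amini, Bompais and Pellegrini \cite{ABP}
treated finite-dimensional, discrete-time trajectories with perfect detection. They
assumed that there is no transient part and that the minimal invariant states
generate different laws of outcomes. They showed that one subspace is selected
exponentially fast in mean. Their main theorem states that, under a controllability
assumption, a chosen subspace is exponentially stabilized by a feedback acting once
every $N$ measurements. This feedback minimizes the expected value of a function
$Z=V+\varepsilon R$, with $\varepsilon>0$ small. Benoist, Greggio and Pellegrini
\cite{BGP} have since extended the selection theorem to transient parts and
imperfect measurements, which we do not consider. For the stabilization theorem, we
know of no proof other than the original one.

That proof first obtains the length $N$ from the Perron--Frobenius theorem for
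positive maps, taking periods into account. It then cuts the state space into three
regions, according to the population $p$ of the target. For small $p$, the effect of
the control is bounded by a compactness argument. For intermediate $p$, the equality
cases of several Cauchy--Schwarz inequalities are excluded, and compactness is used
again. For $p$ close to one, where $Z$ degenerates, a separate perturbative estimate
is needed. The boundaries of the regions must be tuned to fit these estimates.

The purpose of this article is to prove both theorems of \cite{ABP}, under the same
assumptions, by a shorter argument. Let $F(\rho,u)$ be the expected value of $Z$ when
the state $\rho$ undergoes $N$ measurements and then the control $u$. For small
$\varepsilon$, we show that there are constants $c>0$ and $b<1$ such that, for
\emph{every} state $\rho$,
\begin{equation}\label{eq:two}
F(\rho,0)\leq(1-c\,p^2)\,Z(\rho)
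\qquad\text{and}\qquad
\min_u F(\rho,u)\leq b .
\end{equation}
As $Z\geq\sqrt{1-p}$, one of these two bounds is always a uniform contraction, and
the stabilization theorem follows. The first bound is our main contribution. It comes
from the one-line identity \eqref{eq:affine}, and it replaces both the study of the
equality cases and the analysis near the target. The second bound is obtained by
averaging over $u$. Finally, a dimension count shows that any $N\geq d^2-1$ is
admissible in dimension $d$.

The remaining ingredients are known. The Lyapunov functions, the feedback, the
factorization in Lemma~\ref{lem:sqrt} and the use of concavity in
Lemma~\ref{lem:control} are taken from \cite{ABP}. The dimension count is the
classical argument for the equivalence of probabilistic automata \cite{Paz}. The
bound $d^2-1$ appears for quantum machines in \cite{WLY}, and the dual form of the
argument is applied to purification in \cite[Section~2.2]{BAGG}. We also use Le Cam's
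inequality \cite[Lemma~2.3]{Tsy} and the Gramian of linear control theory
\cite{Son}. Everything we need is proved below.

Section~\ref{sec:model} describes the model and bounds the length of
identifiability. Section~\ref{sec:selection} contains the selection theorem, and
Section~\ref{sec:feedback} the stabilization theorem.

\section{Quantum trajectories and length of identifiability}\label{sec:model}

In this section we fix the setting of the whole article and show that words of a
fixed length distinguish the invariant subspaces.

Let $\cH\cong\mathbb C^d$ and let $\cD$ be the set of density matrices on $\cH$. The
measurement is given by operators $V_i$, indexed by a finite set $\cO$, with
$\sum_iV_i^\dag V_i=\Id$. The associated channel is $\Phi(X)=\sum_iV_iXV_i^\dag$. For
a word $I=(i_1,\dots,i_n)\in\cO^n$ and $\rho\in\cD$, put
\[
V_I=V_{i_n}\cdots V_{i_1},\qquad \PP_\rho(I)=\tr(V_I\rho V_I^\dag),
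\]
with $V_I=\Id$ for the empty word. The quantum trajectory started at $\rho$ is the
Markov chain $(\rho_n)$ for which the first $n$ outcomes form the word $I$ with
probability $\PP_\rho(I)$, and then
\[
\rho_n=V_I\rho V_I^\dag/\PP_\rho(I).
\]
The symbol $\EE_\rho$ always refers to this uncontrolled chain. In particular,
$\EE_\rho[\rho_n]=\Phi^n(\rho)$.

The extreme points of the convex set of $\Phi$-invariant states are called minimal
invariant states. As in \cite{ABP}, we work without transient part. This means
\cite{BN,CP} that there is an orthogonal decomposition
\[
\cH=\bigoplus_{\alpha=1}^{\ell}\cH_\alpha
\]
in which each $\cH_\alpha$ is the support of a minimal invariant state
$\rho_\infty^{(\alpha)}$. We fix such a decomposition and take $\ell\geq2$, since
there is nothing to prove otherwise. Let $M_\alpha$ be the orthogonal projector onto
$\cH_\alpha$, and $\cD_\alpha$ the set of states supported in $\cH_\alpha$.

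Two standard facts will be used. First,
$V_i\rho_\infty^{(\alpha)}V_i^\dag\leq\rho_\infty^{(\alpha)}$ gives
$V_i\cH_\alpha\subset\cH_\alpha$ for every $\alpha$, so that
\begin{equation}\label{eq:commute}
V_iM_\alpha=M_\alpha V_i .
\end{equation}
Second,
\begin{equation}\label{eq:cesaro}
\lim_{n\to\infty}\frac1n\sum_{k=0}^{n-1}\Phi^k(\sigma)=\rho_\infty^{(\alpha)}
\qquad\text{for all }\sigma\in\cD_\alpha .
\end{equation}
Indeed, these means stay in the compact set $\cD_\alpha$, and any limit point
$\sigma'$ is invariant because $(\Phi^n(\sigma)-\sigma)/n\to0$. For small $t>0$ we
have $t\sigma'\leq\rho_\infty^{(\alpha)}$, so extremality forces
$\sigma'=\rho_\infty^{(\alpha)}$.

\begin{assumption}[\textbf{ID}]
If $\alpha\neq\beta$, then
$\PP_{\rho_\infty^{(\alpha)}}(I)\neq\PP_{\rho_\infty^{(\beta)}}(I)$ for some word $I$.
\end{assumption}

For a function $\mu$ on words, write $\|\mu\|_n=\sum_{I\in\cO^n}|\mu(I)|$, and define
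\[
\delta_N=\min_{\alpha\neq\beta}\ \min_{\sigma\in\cD_\alpha,\ \tau\in\cD_\beta}
\|\PP_\sigma-\PP_\tau\|_N\ \in[0,2].
\]
We call $N$ a \emph{length of identifiability} if $\delta_N>0$. The minimum is
attained, so this says exactly that any two states supported in different subspaces
are distinguished by a word of length $N$. This is the property required of $N$ in
\cite[Proposition~2.4]{ABP}.

\begin{proposition}\label{prop:length}
Under \textbf{(ID)}, every $N\geq d^2-1$ is a length of identifiability.
\end{proposition}

\begin{proof}
Let $K_n$ be the space of matrices $X$ such that $\tr(V_IXV_I^\dag)=0$ for all
$I\in\cO^n$. Summing over the last letter gives $K_{n+1}\subset K_n$. Isolating the
first letter gives
\begin{equation}\label{eq:chain}
K_{n+1}=\{X\mid V_iXV_i^\dag\in K_n\text{ for all }i\in\cO\}.
\end{equation}
Hence the sequence $(K_n)$ is constant from its first repetition on. Since
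$\dim K_0=d^2-1$, we get $K_N=K:=\bigcap_nK_n$, and \eqref{eq:chain} shows that
$\Phi(K)\subset K$.

If $\delta_N=0$, then $\sigma-\tau\in K$ for some $\sigma\in\cD_\alpha$ and
$\tau\in\cD_\beta$ with $\alpha\neq\beta$. By \eqref{eq:cesaro}, the subspace $K$ then
contains $\rho_\infty^{(\alpha)}-\rho_\infty^{(\beta)}$, which contradicts
\textbf{(ID)}.
\end{proof}

\section{Exponential selection of a subspace}\label{sec:selection}

This section treats the uncontrolled trajectory, through the Lyapunov function
\[
W(\rho)=\frac12\sum_{\alpha\neq\beta}\sqrt{\tr(M_\alpha\rho)\tr(M_\beta\rho)}
\ \leq\ \frac{\ell-1}{2}.
\]
We begin with a lemma that will also serve for the feedback.

Call \emph{block projector} a nonzero sum of distinct $M_\alpha$. Given a block
projector $A$ and $\rho\in\cD$, choose a state $\sigma$ supported in the range of $A$
with $A\rho A=\tr(A\rho)\,\sigma$, and put $\PP_\rho^A=\PP_\sigma$. The choice is
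unique unless $\tr(A\rho)=0$, in which case any choice will do. Note that
$\PP_\rho^{\Id}=\PP_\rho$. By \eqref{eq:commute},
\begin{equation}\label{eq:bayes}
\tr(AV_I\rho V_I^\dag)=\tr(V_IA\rho AV_I^\dag)=\tr(A\rho)\,\PP^A_\rho(I).
\end{equation}

\begin{lemma}\label{lem:sqrt}
For all block projectors $A$ and $B$, all $\rho\in\cD$ and all $n\geq0$,
\[
\EE_\rho\Big[\sqrt{\tr(A\rho_n)\tr(B\rho_n)}\Big]
\leq\Big(1-\tfrac18\|\PP_\rho^A-\PP_\rho^B\|_n^2\Big)\sqrt{\tr(A\rho)\tr(B\rho)} .
\]
\end{lemma}

\begin{proof}
Let $\mu=\PP_\rho^A$, $\nu=\PP_\rho^B$ and $s=\sum_{I\in\cO^n}\sqrt{\mu(I)\nu(I)}$. By
\eqref{eq:bayes}, the left-hand side equals
\[
\sum_{I\in\cO^n}\sqrt{\tr(AV_I\rho V_I^\dag)\tr(BV_I\rho V_I^\dag)}
=s\sqrt{\tr(A\rho)\tr(B\rho)} .
\]
The Cauchy--Schwarz inequality gives Le Cam's bound
\[
\|\mu-\nu\|_n^2
\leq\sum_{\cO^n}(\sqrt\mu-\sqrt\nu)^2\,\sum_{\cO^n}(\sqrt\mu+\sqrt\nu)^2
=4(1-s)(1+s)\leq8(1-s).\qedhere
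\]
\end{proof}

The following statement is \cite[Theorem~3.3]{ABP}, with explicit constants.

\begin{theorem}\label{thm:selection}
Assume \textbf{(ID)}, and let $N$ be any length of identifiability. For all
$\rho\in\cD$ and $n\geq0$,
\[
\EE_\rho[W(\rho_n)]\leq\big(1-\delta_N^2/8\big)^{\lfloor n/N\rfloor}\,W(\rho)
\leq(\ell-1)\,e^{-\gamma n},\qquad\gamma=\frac{\delta_N^2}{8N}.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sqrt} with $A=M_\alpha$ and $B=M_\beta$, and sum over
$\alpha\neq\beta$. This gives $\EE_\rho[W(\rho_r)]\leq W(\rho)$ for all $r\geq0$, and
$\EE_\rho[W(\rho_N)]\leq(1-\delta_N^2/8)W(\rho)$. The first inequality follows by the
Markov property. For the second, use $1/2\leq1-\delta_N^2/8\leq e^{-\delta_N^2/8}$.
\end{proof}

\begin{corollary}\label{cor:selection}
In the setting of Theorem~\ref{thm:selection}, $e^{\lambda n}W(\rho_n)\to0$ almost
surely for every $\lambda<\gamma$.
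\end{corollary}

\begin{proof}
The series $\sum_ne^{\lambda n}W(\rho_n)$ has finite expectation, so it converges
almost surely.
\end{proof}

\section{Feedback stabilization of a target subspace}\label{sec:feedback}

We now fix a target $\cH_\ab$, a Hermitian operator $H$, a bound $\bar u>0$ on the
control, and a length of identifiability $N$. Put $U(u)=e^{-iuH}$. In the controlled
dynamics, one measurement takes $\rho_n$ to a state $\rho_{n+1/2}$, and then
\[
\rho_{n+1}=U(u_n)\,\rho_{n+1/2}\,U(u_n)^\dag .
\]
Expectations for the controlled process are written $\EE$, without subscript. For
$\varepsilon>0$, let
\[
V(\rho)=\sqrt{1-\tr(M_\ab\rho)},\qquad
R(\rho)=\sum_{\beta\neq\ab}\sqrt{\tr(M_\beta\rho)},\qquad
Z=V+\varepsilon R .
\]
Since $V(\rho)^2=\sum_{\beta\neq\ab}\tr(M_\beta\rho)$, we have
\begin{equation}\label{eq:compare}
V\leq R\leq\sqrt{\ell-1}\;V\leq\sqrt{\ell-1}.
\end{equation}
Define
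\[
F(\rho,u)=\EE_\rho\big[Z\big(U(u)\rho_NU(u)^\dag\big)\big],
\]
which is continuous in $u$. The feedback of \cite{ABP} is
\begin{equation}\label{eq:feedback}
u_n\in\argmin_{|u|\leq\bar u}F(\rho_{n-N+1},u)\quad\text{if $N$ divides $n+1$},
\qquad u_n=0\quad\text{otherwise},
\end{equation}
where ties may be broken arbitrarily. Thus the control applied at the end of a block
of $N$ measurements is chosen at the beginning of that block, and
\begin{equation}\label{eq:block}
\EE\big[Z(\rho_{(q+1)N})\,\big|\,\rho_{qN}\big]=\min_{|u|\leq\bar u}F(\rho_{qN},u).
\end{equation}

\begin{assumption}[\textbf{C}]
$\Span\{H^k\phi\mid k\geq0,\ \phi\in\cH_\ab\}=\cH$.
\end{assumption}

\begin{remark}
The assumption in \cite{ABP} is that the vectors $H^k\phi$, for $1\leq k\leq d$ and
$\phi\in\cH_\ab$, generate $\cH_\ab^\perp$. Whether it is read as an equality or as
the inclusion of $\cH_\ab^\perp$ in their span, it implies \textbf{(C)}. The inclusion
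is the meaningful reading, since equality would force
$\|H\phi\|^2=\langle\phi,H^2\phi\rangle=0$ on $\cH_\ab$.
\end{remark}

The strength of the control is measured by the smallest eigenvalue $\eta\in[0,1]$ of
the Gramian
\[
G=\frac1{2\bar u}\int_{-\bar u}^{\bar u}U(u)^\dag M_\ab U(u)\,du .
\]
We can now state the main theorem of \cite{ABP}, again with explicit constants.

\begin{theorem}\label{thm:control}
Assume \textbf{(ID)} and \textbf{(C)}, and let $N$ be any length of identifiability.
Then $\eta>0$, so that every small enough $\varepsilon>0$ satisfies
\begin{equation}\label{eq:b}
b:=\sqrt{1-\eta}+\varepsilon\sqrt{\ell-1}<1 .
\end{equation}
For any such $\varepsilon$, any initial state $\rho_0$ and all $n\geq0$, the feedback
\eqref{eq:feedback} gives
\[
\EE\Big[\sqrt{1-\tr(M_\ab\rho_n)}\Big]
\leq2\,\bar\kappa^{\lfloor n/N\rfloor}\,V(\rho_0)\leq3\,e^{-\bar\gamma n},
\]
where $\bar\kappa=1-\varepsilon\,\delta_N^2(1-b)^2/16$ and
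$\bar\gamma=(1-\bar\kappa)/N>0$.
\end{theorem}

The argument used for Corollary~\ref{cor:selection} then yields the pathwise
statement.

\begin{corollary}
In the setting of Theorem~\ref{thm:control},
$e^{\lambda n}\sqrt{1-\tr(M_\ab\rho_n)}\to0$ almost surely for every
$\lambda<\bar\gamma$.
\end{corollary}

\subsection{Two lemmas}

The lemmas of this subsection are the two inequalities announced in \eqref{eq:two}.
The first one involves only the measurement.

\begin{lemma}\label{lem:drift}
Let $0<\varepsilon\leq1/\sqrt{\ell-1}$. For every $\rho\in\cD$, with
$p=\tr(M_\ab\rho)$,
\[
F(\rho,0)\leq\Big(1-\frac{\varepsilon\,\delta_N^2}{16}\,p^2\Big)Z(\rho).
\]
\end{lemma}

\begin{proof}
Write $\PP=\PP_\rho$, $\PP^\alpha=\PP_\rho^{M_\alpha}$ and
$\PP^\perp=\PP_\rho^{\Id-M_\ab}$, and set
\[
D=\|\PP^\perp-\PP\|_N,\qquad D_\beta=\|\PP^\beta-\PP\|_N\quad(\beta\neq\ab).
\]
Apply Lemma~\ref{lem:sqrt} with $B=\Id$, first for $A=\Id-M_\ab$ and then for each
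$A=M_\beta$. Since $V\geq\varepsilon R$ by \eqref{eq:compare}, we obtain
\begin{equation}\label{eq:loss}
\begin{aligned}
8\big(Z(\rho)-F(\rho,0)\big)
&\geq V(\rho)\,D^2+\varepsilon\sum_{\beta\neq\ab}\sqrt{\tr(M_\beta\rho)}\;D_\beta^2\\
&\geq\varepsilon\sum_{\beta\neq\ab}\sqrt{\tr(M_\beta\rho)}\;\big(D^2+D_\beta^2\big).
\end{aligned}
\end{equation}
Either of $D$ and $D_\beta$ may vanish, but they cannot both be small compared
with $p$. Indeed, \eqref{eq:bayes} gives $\PP=p\,\PP^\ab+(1-p)\,\PP^\perp$, that is,
\begin{equation}\label{eq:affine}
p\,(\PP^\beta-\PP^\ab)=p\,(\PP^\beta-\PP)+(1-p)\,(\PP^\perp-\PP).
\end{equation}
Taking norms,
\[
p\,\delta_N\leq p\,D_\beta+(1-p)\,D\leq\sqrt{D^2+D_\beta^2}.
\]
So the right-hand side of \eqref{eq:loss} is at least
$\varepsilon\,\delta_N^2\,p^2R(\rho)$. It remains to note that
$Z\leq(1+\varepsilon)R\leq2R$.
\end{proof}

The second lemma describes the effect of the control. Its differentiation argument
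goes back to \cite{MDR}, and is also used in \cite{ABP}.

\begin{lemma}\label{lem:control}
Under \textbf{(C)} we have $\eta>0$, and for every $\rho\in\cD$,
\[
\min_{|u|\leq\bar u}F(\rho,u)\leq\sqrt{1-\eta}+\varepsilon\sqrt{\ell-1}.
\]
\end{lemma}

\begin{proof}
If $\langle x,Gx\rangle=0$, then $M_\ab U(u)x=0$ for all $|u|\leq\bar u$.
Differentiating at $u=0$ gives $M_\ab H^kx=0$ for all $k\geq0$. So $x$ is orthogonal
to every $H^k\cH_\ab$, and $x=0$ by \textbf{(C)}. Hence $\eta>0$.

Let $f(\rho)$ be the maximum of $\tr\big(M_\ab U(u)\Phi^N(\rho)U(u)^\dag\big)$ over
$|u|\leq\bar u$. Jensen's inequality for the concave function $V$, together with
$R\leq\sqrt{\ell-1}$, gives
\begin{equation}\label{eq:jensen}
\min_{|u|\leq\bar u}F(\rho,u)\leq\sqrt{1-f(\rho)}+\varepsilon\sqrt{\ell-1}.
\end{equation}
A maximum is at least an average, so $f(\rho)\geq\tr\big(G\,\Phi^N(\rho)\big)\geq\eta$.
\end{proof}

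\subsection{Proof of Theorem \ref{thm:control}}

\begin{proof}
Lemma~\ref{lem:control} gives $\eta>0$. Condition \eqref{eq:b} implies
$\varepsilon\sqrt{\ell-1}<1$, so Lemma~\ref{lem:drift} applies. As $\varepsilon<1$ and
$\delta_N\leq2$, we also have $\bar\kappa\geq1-(1-b)/4$, and therefore
$\bar\kappa\geq3/4$ and $\bar\kappa\geq\sqrt b$. Let $\rho\in\cD$ and
$p=\tr(M_\ab\rho)$.

\smallskip\noindent\emph{The case $p\geq1-b$.} Lemma~\ref{lem:drift} gives
$\min_uF(\rho,u)\leq F(\rho,0)\leq\bar\kappa\,Z(\rho)$.

\smallskip\noindent\emph{The case $p<1-b$.} Here $Z(\rho)\geq\sqrt{1-p}>\sqrt b$, so
Lemma~\ref{lem:control} gives
$\min_uF(\rho,u)\leq b\leq\sqrt b\,Z(\rho)\leq\bar\kappa\,Z(\rho)$.

\smallskip\noindent\emph{Conclusion.} By \eqref{eq:block},
$\EE[Z(\rho_{qN})]\leq\bar\kappa^qZ(\rho_0)$ for all $q\geq0$. Write $n=qN+r$ with
$0\leq r<N$. No control acts between $\rho_{qN}$ and $\rho_n$, so Lemma~\ref{lem:sqrt}
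with $A=\Id-M_\ab$ and $B=\Id$ shows that $\EE[V(\rho_n)]\leq\EE[V(\rho_{qN})]$. Since
$V\leq Z\leq2V$,
\[
\EE[V(\rho_n)]\leq\EE[Z(\rho_{qN})]\leq2\,\bar\kappa^{q}\,V(\rho_0)
\leq\frac2{\bar\kappa}\,\bar\kappa^{\,n/N}\leq3\,e^{-\bar\gamma n}.\qedhere
\]
\end{proof}

\begin{remark}
The same proof covers every value of $\varepsilon$ admitted in \cite{ABP}. There, one
first takes $a>0$ such that $f(\rho)>2a$ whenever $p<a$, and then an $\varepsilon$
which satisfies in particular $b':=\sqrt{1-2a}+\varepsilon\sqrt{\ell-1}<1$. Put
$t=\min\{a,1-b'\}$. If $p\geq t$, Lemma~\ref{lem:drift} applies as before. If $p<t$,
then \eqref{eq:jensen} gives $\min_uF(\rho,u)\leq b'\leq\sqrt{b'}\,Z(\rho)$. The
bounds of Theorem~\ref{thm:control} therefore hold with $t$ in place of $1-b$ in the
definition of $\bar\kappa$.
\end{remark}

\section{Conclusion}

For identifiable trajectories without transient part, the selection and stabilization
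theorems of \cite{ABP} rest on one estimate for square roots of populations. The
identity \eqref{eq:affine} explains why the two terms of $Z$ work together. When the
target is populated and the law $\PP^\perp$ is far from the observed law $\PP$, the
term $V$ decreases. When $\PP^\perp$ is close to $\PP$, so is $\PP^\ab$; then every
other $\PP^\beta$ is far from $\PP$, and $R$ decreases. The control is needed only to
populate the target.

Besides $N$ and $\ell$, the resulting rate involves only $\varepsilon$, the
measurement constant $\delta_N$ and the control constant $\eta$. For instance, the
choice $\varepsilon=\eta/(4\sqrt{\ell-1})$ gives $1-b\geq\eta/4$, and so
\[
\bar\gamma\geq\frac{\delta_N^2\,\eta^3}{1024\,N\sqrt{\ell-1}} .
\]
We have not tried to optimize this bound.

\end{document}
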